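\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ls}{\mathrm{L}^{2}}
\newcommand{\Hs}{\mathrm{H}^{1}_{0}}
\newcommand{\sd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\Cons}[1]{\Sigma_{\mathfrak{D},#1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Data informativity under white noise]{Continuous-time data informativity under white noise:\\ Limits of convex noise classes in stationary experiments}
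\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks what a long experiment can certify about a continuous-time linear system driven by white noise, when the noise is described by a bound on its synthesis operator. First, we show that under the operator-norm bound, informativity for stabilization is lost as the horizon grows whenever one component of the state stays bounded in mean square. Next, we allow every symmetric convex noise class that is fixed before the experiment. For stationary experiments with a nondegenerate Gaussian probing signal whose spectral density is continuous and $O(\omega^{-2})$, we determine the smallest limit of the set of data-consistent systems. With $n$ states and $m$ inputs, this limit has dimension $n(n+1)/2+nm$. Only the skew-symmetric part of the closed-loop matrix is identified, and the optimal rate in the horizon $\tau$ is $\tau^{-1/3}$. Finally, we obtain for these experiments a sharp positive threshold on the probing power. Above it, one explicit noise class makes long experiments informative for quadratic stabilization with probability tending to one. At or below it, no such class and no horizon can do so reliably.
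\end{abstract}

\maketitle

\section{Introduction}
\subsubsection*{Motivation and literature review}
In the informativity framework \cite{Waarde2020,Waarde2022}, one specifies a class of noise signals and looks for a controller that works for every system explaining the data with noise from that class. Wakaiki \cite{Wakaiki2025} gave a derivative-free version of this framework in continuous time. Each signal on $[0,\tau]$ is represented by its synthesis operator on $\Hs[0,\tau]$, the noise class is a ball in the operator norm, and informativity for quadratic stabilization is equivalent to a linear matrix inequality (LMI). Extensions to input-output data and to measurement noise appear in \cite{Wakaiki2026a,Wakaiki2026b}.

The theory in \cite{Wakaiki2025} is stated for square-integrable noise, but its numerical example uses white noise on a short interval. This makes sense because white noise, although it has infinite energy, has a bounded synthesis operator. The example suggests a question. \emph{If the data are not informative, does it help to run the experiment for longer, either with this bound on the synthesis operator or with a better one?}

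In discrete time the answer is affirmative. Br\"andle et al.\ \cite{Brandle2026} showed that a tight bound on the sample covariance of the noise makes the consistent set shrink to the true system, provided that the data are persistently exciting and least squares is consistent. For deterministic noise, more data need not help \cite{Bisoffi2021}, and exact noise limits for scalar experiments were obtained in \cite{Peregudin2026}. In continuous time, a sufficiently large worst-case signal-to-noise ratio guarantees the feasibility of the filter-based LMI in \cite{Bosso2025}. It is also known that least squares can be asymptotically biased for stochastic differential equations when it is based on difference approximations \cite{Soderstrom1997} or on temporal test functions \cite{Eshwar2026,Ruzayqat2026}. These results concern particular procedures. They do not determine which systems a noise bound can exclude, or when the remaining systems have a common stabilizing gain.

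\subsubsection*{Contributions and comparisons}
We answer the question for all symmetric convex noise classes that are fixed before the experiment. In (ii)--(iv) below, the experiment is stationary and the input is $u=K_0x+\sqrt{\rho}\,r$, where $r$ is a Gaussian probing signal; see Assumption~\ref{as:stat}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under the operator-norm bound, a long experiment is not informative for stabilization, with probability tending to one, if some component of the state is bounded in mean square. This holds even if the norm of the realized noise is known exactly (Proposition~\ref{prop:ball}).
\item We find an explicit compact convex set of systems, called the core. For every horizon and every class, each of its elements is at least as likely to be consistent with the data as the true system. Conversely, for one class that does not depend on the system, the consistent set converges to the core (Theorem~\ref{thm:core}). The core has dimension $n(n+1)/2+nm$ for every $\rho>0$.
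\item The remaining $n(n-1)/2$ parameters, which form the skew-symmetric part of $A+BK_0$, can be determined at the rate $\tau^{-1/3}$ and no faster (Theorem~\ref{thm:rate}).
\item Reliable informativity for quadratic stabilization can be attained if and only if $\rho$ exceeds a threshold $\rho_*>0$. The threshold is finite exactly when the true system is controllable (Theorem~\ref{thm:threshold}). We compute it for a class of diagonal systems that includes the controllable scalar ones.
\end{enumerate}

Thus the convergence result of \cite{Brandle2026} has no continuous-time counterpart for these experiments, whichever norm, filter, or family of modulating functions is used to bound the noise. The negative results in (ii) and (iv) are nonasymptotic, and the positive results match them exactly.

Our tools are classical. The lower bounds use T.~W.~Anderson's inequality \cite{TWAnderson1955}. The optimal class is built from averaged periodograms \cite{Welch1967}, in the spirit of Paganini's set descriptions of white noise \cite{Paganini1996}. The algebra of the core is that of Kalman's return difference inequality \cite{Kalman1964}, and its unstable elements are related to reverse-time diffusion models \cite{BDOAnderson1982}.

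\subsubsection*{Organization}
Section~\ref{sec:prelim} sets up the stochastic model. Section~\ref{sec:ball} treats the operator-norm bound. Section~\ref{sec:core} determines the limit of the consistent set, and Section~\ref{sec:stab} applies this result to stabilization. Section~\ref{sec:conclusion} concludes. The appendix describes the core by a Riccati inequality when the probing spectrum is rational.

\subsubsection*{Notation}
The real symmetric $n\times n$ matrices form the space $\mathbb{S}^n$, and $\Sigma_{n,m}\coloneqq\R^{n\times n}\times\R^{n\times m}$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $^*$ for adjoints. For a Hermitian matrix $H$, the matrix $H_+$ is obtained by replacing the negative eigenvalues by zero. The Sobolev space $\Hs[0,\tau]$ carries the norm $\|\phi'\|_{\Ls}$, and operators on it are extended to complex functions by linearity. We set
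\[
\hat\phi(\omega)\coloneqq\int_0^\tau\phi(t)e^{i\omega t}dt,
\qquad
\psi_j(t)\coloneqq\sqrt{\frac2\tau}\,\sin\frac{j\pi t}{\tau}.
\]
The sequences $(\psi_j)_{j\ge1}$ and $(\tau\psi_j/(j\pi))_{j\ge1}$ are orthonormal bases of $\Ls[0,\tau]$ and $\Hs[0,\tau]$, respectively. If an event is not evidently measurable, upper and lower bounds refer to its outer and inner probability.

\section{Preliminaries}\label{sec:prelim}
This section defines consistency with data under white noise and specifies the experiments that we study.

\subsection{Data and synthesis operators}
Following \cite{Wakaiki2025}, we associate with $f\in\Ls([0,\tau];\R^q)$ the synthesis operator $F$ and the differentiated synthesis operator $F_{\sd}$, given by
\[
F\phi\coloneqq\int_0^\tau\phi(t)f(t)dt,\qquad
F_{\sd}\phi\coloneqq-\int_0^\tau\phi'(t)f(t)dt,\qquad\phi\in\Hs[0,\tau].
\]
Let $\mathcal W_\tau^q$ be the space of bounded operators from $\Hs[0,\tau]$ to $\R^q$. It is a separable Hilbert space under the Hilbert--Schmidt norm.

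Throughout the paper, the state and the input satisfy
\begin{equation}\label{eq:sde}
dx=(A_sx+B_su)\,dt+d\beta,
\end{equation}
where $(A_s,B_s)\in\Sigma_{n,m}$ is the unknown true system, $\beta$ is a standard Brownian motion in $\R^n$, and $u$ has locally square-integrable paths. Any known positive definite noise intensity can be normalized in this way by a change of state coordinates. The data $\mathfrak D$ are the restrictions of $x$ and $u$ to $[0,\tau]$.

Let $X$ and $U$ be the synthesis operators of $x$ and $u$, and let $X_{\sd}$ and $W$ be the differentiated synthesis operators of $x$ and $\beta$. Then $W\phi=\int_0^\tau\phi\,d\beta$, and integration by parts in \eqref{eq:sde} gives $X_{\sd}=A_sX+B_sU+W$. The noise with which a system $(A,B)$ explains the data is the \emph{residual}
\[
W_{A,B}\coloneqq X_{\sd}-AX-BU .
\]

\subsection{Noise classes}
\begin{definition}
An \emph{admissible noise class} is a nonrandom convex Borel set $\Delta\subseteq\mathcal W^n_\tau$ with $\Delta=-\Delta$. Its \emph{risk} and its set of \emph{data-consistent systems} are
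\[
\delta(\Delta)\coloneqq\Prob(W\notin\Delta)
\quad\text{and}\quad
\Cons{\Delta}\coloneqq\{(A,B)\in\Sigma_{n,m}:W_{A,B}\in\Delta\}.
\]
\end{definition}

The set $\Cons{\Delta}$ is convex, and $\delta(\Delta)$ is the probability that it misses the true system. The class in \cite[Section~5]{Wakaiki2025} corresponds to
\[
\Delta_{\tau,c}\coloneqq\{F\in\mathcal W_\tau^n:FF^*\preceq cI_n\}.
\]

\begin{remark}
The map $f\mapsto F_{\sd}$ is linear, continuous, and injective on the continuous paths with $f(0)=0$, so it maps Borel sets to Borel sets. Hence every symmetric convex Borel constraint on the path of $\beta$ defines an admissible class. Examples are norm bounds on increments, on filtered noise, and on coefficients in an orthogonal basis, as well as countable intersections of such bounds. Symmetry is a minor restriction: if $\Delta$ is convex and Borel, then $\Delta\cap(-\Delta)$ is a smaller admissible class with at most twice the risk.
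\end{remark}

\subsection{Stationary experiments}
Our main results concern the following experiments.

\begin{assumption}\label{as:stat}
The input is $u=K_0x+\sqrt\rho\,r$ with $\rho>0$, and the following conditions hold:
\begin{enumerate}[label=\textup{\alph*)}]
\item The matrix $A_0\coloneqq A_s+B_sK_0$ is Hurwitz.
\item The signal $r$ is a measurable centered stationary Gaussian process in $\R^m$, independent of $\beta$, with
\[
\Ex[r(t)r(s)^\top]=\frac1{2\pi}\int_\R e^{i\omega(t-s)}\Phi(\omega)d\omega .
\]
The density $\Phi$ is continuous, $\sup_\omega(1+\omega^2)\|\Phi(\omega)\|<\infty$, and $\Phi(\omega_0)\succ0$ for some $\omega_0\in\R$.
\item The Brownian motion is two-sided, and $x$ is the stationary solution
\[
x(t)=\int_{-\infty}^te^{A_0(t-s)}\big(d\beta(s)+\sqrt\rho\,B_sr(s)ds\big).
\]
\end{enumerate}
\end{assumption}

Open-loop experiments on stable systems correspond to $K_0=0$. Condition a) is a property of the experiment, and it is not used as prior knowledge in $\Cons{\Delta}$. The decay condition in b) holds whenever $r$ is white noise passed through a stable strictly proper rational filter.

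Let $S\colon\R\to\mathbb C^{q\times q}$ be bounded and continuous, with $S(\omega)\succeq0$ and $S(-\omega)=\overline{S(\omega)}$. We say that a centered Gaussian random element $F$ of $\mathcal W^q_\tau$ has \emph{spectral density} $S$ if
\begin{equation}\label{eq:density}
\Ex[(F\phi)(F\psi)^*]=\frac1{2\pi}\int_\R\hat\phi(\omega)\overline{\hat\psi(\omega)}S(\omega)d\omega
\end{equation}
for all complex $\phi,\psi\in\Hs[0,\tau]$. Such an element exists for every such $S$. Indeed, the covariance form is nonnegative and is dominated by a multiple of the squared $\Ls$-norm, which has finite trace on $\Hs[0,\tau]$. The noise $W$ has spectral density $I_n$.

Under Assumption~\ref{as:stat}, we describe a system $(A,B)$ by its \emph{error coordinates}
\[
M\coloneqq A+BK_0-A_0,\qquad N\coloneqq B-B_s .
\]
Let $G(\omega)\coloneqq(i\omega I_n-A_0)^{-1}$, and let $R$ be the synthesis operator of $r$. The operator
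\begin{equation}\label{eq:Z}
Z\coloneqq\begin{bmatrix}W\\X\\ \sqrt\rho R\end{bmatrix}
\quad\text{has density}\quad
\begin{bmatrix}I_n&0\\G&GB_s\\0&I_m\end{bmatrix}
\begin{bmatrix}I_n&0\\0&\rho\Phi\end{bmatrix}
\begin{bmatrix}I_n&0\\G&GB_s\\0&I_m\end{bmatrix}^*.
\end{equation}
Since $W_{A,B}=\begin{bmatrix}I_n&-M&-N\end{bmatrix}Z$, the residual has spectral density
\begin{equation}\label{eq:Psi}
\Psi_{A,B}=T_{A,B}T_{A,B}^*,\qquad
T_{A,B}\coloneqq\begin{bmatrix}I_n-MG&\ \sqrt\rho\,(MGB_s+N)\Phi^{1/2}\end{bmatrix}.
\end{equation}

\section{Loss of informativity under the operator-norm bound}\label{sec:ball}
We begin with the class $\Delta_{\tau,c}$. The true system is consistent exactly when $c\ge\|W\|^2$, and the following result covers all these values of $c$ at once. It does not require Assumption~\ref{as:stat}.

\begin{proposition}\label{prop:ball}
Suppose that \eqref{eq:sde} holds on $[0,\infty)$ and that, for some unit vector $v\in\R^n$,
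\begin{equation}\label{eq:slow}
\frac1{\tau^2}\int_0^\tau(v^\top x(t))^2dt\to0\quad\text{in probability as }\tau\to\infty .
\end{equation}
Let $Q\coloneqq I_n-vv^\top$. Then $(QA_s,QB_s)$ is not stabilizable, and with probability tending to one it belongs to $\Cons{\Delta_{\tau,c}}$ for all $c\ge\|W\|^2$.
\end{proposition}
\begin{proof}
The first assertion follows from $v^\top(QA_s+QB_sK)=0$ for all $K$. The residual of $(QA_s,QB_s)$ is $vv^\top X_{\sd}+QW$. The two terms have orthogonal ranges, so
\begin{equation}\label{eq:resbound}
\|vv^\top X_{\sd}+QW\|^2\le\int_0^\tau(v^\top x(t))^2dt+\|QW\|^2 .
\end{equation}
The vectors $\xi_j\coloneqq W\psi_j$ are independent and standard Gaussian, and
\[
WW^*=\frac{\tau^2}{\pi^2}Y,\qquad Y\coloneqq\sum_{j=1}^\infty\frac{\xi_j\xi_j^\top}{j^2}.
\]
Hence $\|W\|^2-\|QW\|^2=\tau^2\zeta/\pi^2$, where the law of $\zeta\coloneqq\|Y\|-\|QYQ\|\ge0$ does not depend on $\tau$. By \eqref{eq:slow} and \eqref{eq:resbound}, it suffices to show that $\zeta>0$ almost surely.

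If $\zeta=0$ and $Y\ne0$, then $Y$ has an eigenvector orthogonal to $v$, and so
\[
p(Y)\coloneqq\det\begin{bmatrix}v&Yv&\cdots&Y^{n-1}v\end{bmatrix}=0 .
\]
The polynomial $p$ is not identically zero on $\mathbb S^n$. For fixed $(\xi_j)_{j>n}$, the matrix $Y$ ranges over a set with nonempty interior as $\xi_1,\dots,\xi_n$ vary. Therefore $p(Y)$ is a nonzero polynomial in $\xi_1,\dots,\xi_n$, and it vanishes with probability zero.
\end{proof}

By Markov's inequality, \eqref{eq:slow} holds if $v^\top x$ is bounded in mean square. This is the case under Assumption~\ref{as:stat}, however large $\rho$ is. It is also the case if $x(0)$ is fixed, $u$ is bounded, and $A_s$ has an eigenvalue with negative real part: take $v$ along the real or imaginary part of a corresponding left eigenvector. The batch reactor in \cite[Section~5.3]{Wakaiki2025} has a state matrix with negative trace and a bounded multisine input. Its data are informative on $[0,1]$, but continuing that experiment destroys informativity with probability tending to one.

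\section{Limit of the set of data-consistent systems}\label{sec:core}
We now ask how much can be gained by choosing another noise class. First, we characterize the systems that no admissible class can exclude. Then we describe the geometry of this set and determine the rate for the parameters that can be identified.

\subsection{Characterization via the residual spectrum}
\begin{definition}
Under Assumption~\ref{as:stat}, the \emph{core} of the experiment is
\[
\Core_\rho\coloneqq\{(A,B)\in\Sigma_{n,m}:\Psi_{A,B}(\omega)\preceq I_n\text{ for all }\omega\in\R\}.
\]
\end{definition}

We next construct a class that attains the core. For an integer $J\ge1$ and $\omega\in\R$, put $\ell\coloneqq\tau/J$ and
\begin{equation}\label{eq:windows}
\phi_j(t)\coloneqq\sqrt{2/\ell}\,\sin(\pi t/\ell)\,e^{-i\omega t}\,\chi_{[(j-1)\ell,\,j\ell]}(t),\qquad j=1,\dots,J,
\end{equation}
where $\chi$ denotes an indicator function. These functions lie in the complexification of $\Hs[0,\tau]$ and are orthonormal in $\Ls$. Each is a unimodular multiple of a translate of $\phi_1$. For $F\in\mathcal W^q_\tau$, define the averaged periodogram
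\[
\Per_{J,\omega}(F)\coloneqq\frac1J\sum_{j=1}^J(F\phi_j)(F\phi_j)^* .
\]
Fix an enumeration $(\omega_k)_{k\ge1}$ of the rational numbers. For $\tau\ge1$, define
\begin{equation}\label{eq:optclass}
\Delta^\circ_\tau\coloneqq\big\{F\in\mathcal W^n_\tau:\Per_{\lceil\sqrt\tau\rceil,\omega_k}(F)\preceq(1+\tau^{-1/8})I_n\text{ for all }k\le\tau^{1/8}\big\}.
\end{equation}
Each constraint bounds the norm of the matrix $\begin{bmatrix}F\phi_1&\cdots&F\phi_J\end{bmatrix}$, so $\Delta_\tau^\circ$ is admissible. The class depends only on $n$ and $\tau$. We have not optimized its exponents.

\begin{theorem}\label{thm:core}
Under Assumption~\ref{as:stat}, the following statements are equivalent for $(A,B)\in\Sigma_{n,m}$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(A,B)\in\Core_\rho$.
\item For every $\tau>0$ and every admissible class $\Delta$,
\[
\Prob\big((A,B)\in\Cons{\Delta}\big)\ge\Prob\big((A_s,B_s)\in\Cons{\Delta}\big).
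\]
\end{enumerate}
Furthermore, $\delta(\Delta^\circ_\tau)\le2n^2\tau^{-1/8}$, and the Hausdorff distance between $\Cons{\Delta^\circ_\tau}$ and $\Core_\rho$ tends to zero in probability as $\tau\to\infty$.
\end{theorem}

In statement (ii), the class may be designed with full knowledge of $A_s$, $B_s$, $K_0$, $\rho$, and $\Phi$. The last assertion shows that this knowledge gives no advantage in the limit.

The proof rests on two lemmas. The first uses Anderson's inequality \cite{TWAnderson1955} in the following form \cite[Section~3.3]{Bogachev1998}. Let $F_1$ and $F_2$ be centered Gaussian elements of a separable Hilbert space such that $\Ex[l(F_1)^2]\le\Ex[l(F_2)^2]$ for every continuous linear functional $l$. Then $\Prob(F_1\in\Delta)\ge\Prob(F_2\in\Delta)$ for every symmetric convex Borel set $\Delta$.

\begin{lemma}\label{lem:compare}
Let $F$ be a centered Gaussian element of $\mathcal W_\tau^n$ with spectral density $S$. Then every admissible class $\Delta$ satisfies
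\[
\Prob(F\notin\Delta)\le\delta(\Delta)+\left(\frac{\tau}{16\pi}\int_\R\big\|(S(\omega)-I_n)_+\big\|_{\mathrm F}^2\,d\omega\right)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\Lambda\coloneqq(S-I_n)_+$, and let $\tilde F$ be a centered Gaussian element with spectral density $I_n+\Lambda\succeq S$. Every continuous linear functional on $\mathcal W^n_\tau$ has the form $F\mapsto\sum_{a=1}^n(Ff_a)_a$ with $f_a\in\Hs[0,\tau]$. By \eqref{eq:density}, its variance is monotone in the spectral density. Anderson's inequality therefore gives $\Prob(F\notin\Delta)\le\Prob(\tilde F\notin\Delta)$.

It remains to bound the total variation distance between the laws of $\tilde F$ and $W$. For $k\ge1$, the vectors $(W\psi_j)_{j\le k}$ and $(\tilde F\psi_j)_{j\le k}$ have covariances $I_{nk}$ and $I_{nk}+H_k$, where $H_k\succeq0$ has the blocks $(2\pi)^{-1}\int\hat\psi_j\overline{\hat\psi_l}\Lambda\,d\omega$. The functions $\hat\psi_l/\sqrt{2\pi}$ are orthonormal in $\Ls(\R)$, and $\sum_j|\hat\psi_j(\omega)|^2=\tau$ by Parseval's identity. Hence Bessel's inequality yields
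\[
\|H_k\|_{\mathrm F}^2\le\sum_{j=1}^k\frac1{2\pi}\int_\R|\hat\psi_j|^2\|\Lambda\|_{\mathrm F}^2\,d\omega\le\frac\tau{2\pi}\int_\R\|\Lambda\|_{\mathrm F}^2\,d\omega .
\]
The Kullback--Leibler divergence of $\mathcal N(0,I_{nk}+H_k)$ from $\mathcal N(0,I_{nk})$ is
\[
\frac12\sum_\lambda\big(\lambda-\log(1+\lambda)\big)\le\frac14\|H_k\|_{\mathrm F}^2,
\]
where $\lambda$ runs over the eigenvalues of $H_k$. By Pinsker's inequality, the probabilities of any event under these two laws differ by at most $\|H_k\|_{\mathrm F}/\sqrt8$. The events determined by finitely many coordinates $F\psi_j$ form an algebra that generates the Borel sets of $\mathcal W_\tau^n$. Since our bound is uniform in $k$, it extends to all Borel sets.
\end{proof}

The second lemma records standard properties of periodograms in the form that we need.

\begin{lemma}\label{lem:periodogram}
Let $F$ be a centered Gaussian element of $\mathcal W^q_\tau$ with spectral density $S$, and put $\bar s\coloneqq\sup_\omega\|S(\omega)\|$. Then the following statements hold:
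\begin{enumerate}[label=\textup{\alph*)}]
\item $\Ex\|\Per_{J,\omega}(F)-\Ex\Per_{J,\omega}(F)\|_{\mathrm F}^2\le2q^2\bar s^2/J$ for all $J$ and $\omega$.
\item For fixed $S$ and $\omega$, one has $\Ex\Per_{J,\omega}(F)\to S(\omega)$ as $\tau/J\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) Fix two indices $a,b$, and put $y_j\coloneqq(F\phi_j)_a$ and $z_j\coloneqq(F\phi_j)_b$. By the formula for Gaussian fourth moments, the variance of $\sum_jy_j\bar z_j$ is
\[
\sum_{j,l=1}^J\Big(\Ex[y_j\bar y_l]\,\Ex[\bar z_jz_l]+\Ex[y_jz_l]\,\Ex[\bar z_j\bar y_l]\Big).
\]
Orthonormality and \eqref{eq:density} give $\Ex|\sum_jc_jy_j|^2\le\bar s\|c\|^2$ for all $c\in\mathbb C^J$, and likewise for $(z_j)$. Hence each of the four $J\times J$ matrices of second moments above has norm at most $\bar s$ and Frobenius norm at most $\bar s\sqrt J$. The variance is therefore at most $2J\bar s^2$. Dividing by $J^2$ and summing over $a,b$ proves a).

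b) Let $h(t)\coloneqq\sqrt2\sin\pi t$ on $[0,1]$. Since $|\hat\phi_j(\nu)|^2=\ell|\hat h(\ell(\nu-\omega))|^2$, we have
\[
\Ex\Per_{J,\omega}(F)=\frac1{2\pi}\int_\R|\hat h(\nu)|^2S(\omega+\nu/\ell)\,d\nu .
\]
The assertion follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The implication (i) $\Rightarrow$ (ii) is Lemma~\ref{lem:compare} for $F=W_{A,B}$, where the integral vanishes.

Next, we prove the assertions on $\Delta_\tau^\circ$. Let $J\coloneqq\lceil\sqrt\tau\rceil$. Since $\Ex\Per_{J,\omega}(W)=I_n$, Lemma~\ref{lem:periodogram}.a) and Chebyshev's inequality give
\[
\delta(\Delta^\circ_\tau)\le\tau^{1/8}\cdot\frac{2n^2}{J}\cdot\tau^{1/4}\le2n^2\tau^{-1/8}.
\]

The core is closed and contains $(A_s,B_s)$. It is bounded, because $\|T_{A,B}(\omega_0)\|\le1$ bounds first $M$ and then $N$. Let $\varepsilon>0$, and let $\mathcal S$ be the compact set of systems at distance exactly $\varepsilon$ from $\Core_\rho$. By continuity, each system in $\mathcal S$ satisfies $\|\Psi_{A,B}(\omega_k)\|>1$ for some $k$. Compactness yields $k_0\ge1$ and $\eta>0$ such that
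\[
\max_{k\le k_0}\|\Psi_{A,B}(\omega_k)\|\ge1+\eta\quad\text{for all }(A,B)\in\mathcal S .
\]
With $Z$ as in \eqref{eq:Z}, we have
\begin{equation}\label{eq:perZ}
\Per_{J,\omega}(W_{A,B})=\begin{bmatrix}I_n&-M&-N\end{bmatrix}\Per_{J,\omega}(Z)\begin{bmatrix}I_n&-M&-N\end{bmatrix}^\top .
\end{equation}
Lemma~\ref{lem:periodogram} applied to $Z$ shows that $\Per_{J,\omega_k}(W_{A,B})\to\Psi_{A,B}(\omega_k)$ in probability, uniformly over $(A,B)\in\mathcal S$ and $k\le k_0$. Hence, with probability tending to one, $\Cons{\Delta_\tau^\circ}$ contains $(A_s,B_s)$ and does not meet $\mathcal S$. Being convex, it then lies within distance $\varepsilon$ of $\Core_\rho$. On the other hand, by (i) $\Rightarrow$ (ii), it contains a fixed finite $\varepsilon$-net of $\Core_\rho$ with probability tending to one. This proves the Hausdorff convergence.

Finally, if $(A,B)\notin\Core_\rho$, then $\Prob((A,B)\in\Cons{\Delta^\circ_\tau})\to0$, whereas $\delta(\Delta_\tau^\circ)\to0$. Thus (ii) fails.
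\end{proof}

\subsection{Geometry of the core}
Let $\Gamma\succ0$ be the solution of $A_0\Gamma+\Gamma A_0^\top+I_n=0$, and put
\[
\mathcal R(M)\coloneqq A_0^\top M+M^\top A_0+M^\top M .
\]

\begin{proposition}\label{prop:geometry}
Fix $A_s$, $B_s$, $K_0$, and $\Phi$ as in Assumption~\ref{as:stat}. Then the following statements hold:
\begin{enumerate}[label=\textup{\alph*)}]
\item The core is compact and convex, and $\Core_\rho=\bigcap_{0<\rho'<\rho}\Core_{\rho'}$. Its elements satisfy $M=M^\top$ and $\mathcal R(M)\preceq0$.
\item The affine hull of $\Core_\rho$ is $\{(A,B):M=M^\top\}$, which has dimension
\[
d\coloneqq n(n+1)/2+nm .
\]
Moreover, there exist $(A,B)\in\Core_\rho$ and $\kappa>0$ such that
\begin{equation}\label{eq:slack}
\|\Psi_{A,B}(\omega)\|\le1-\frac\kappa{1+\omega^2}\quad\text{for all }\omega\in\R .
\end{equation}
\item For all sufficiently small $\rho$, the core contains $(A_0+\frac34\Gamma^{-1},0)$. All eigenvalues of $A_0+\frac34\Gamma^{-1}$ have positive real parts.
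\item If $(A_s,B_s)$ is controllable, then the diameter of $\Core_\rho$ lies between two positive multiples of $1/\rho$ for $\rho\ge1$. Otherwise, there is a system that is not stabilizable and belongs to $\Core_\rho$ for all $\rho>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
a) Compactness was shown above. Convexity holds because $T_{A,B}$ is affine in $(A,B)$. The intersection formula holds because $\Psi_{A,B}(\omega)$ is continuous and nondecreasing in $\rho$. Expanding $I_n-MG=(i\omega I_n-A_0-M)G$, we obtain
\begin{equation}\label{eq:kalman}
(I_n-MG)^*(I_n-MG)=I_n+G^*\big(i\omega(M-M^\top)+\mathcal R(M)\big)G .
\end{equation}
In the core, $\|I_n-MG\|\le1$, and hence $i\omega(M-M^\top)+\mathcal R(M)\preceq0$ for all $\omega\in\R$. This forces $M=M^\top$ and $\mathcal R(M)\preceq0$.

b) There exist $g_1,g_2>0$, independent of $\rho$, $M$, and $N$, such that
\[
G^*G\succeq\frac{g_1}{1+\omega^2}I_n,\qquad
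\|(MGB_s+N)\Phi^{1/2}\|^2\le\frac{g_2(\|M\|+\|N\|)^2}{1+\omega^2}.
\]
If $M\in\mathbb S^n$ and the smallest eigenvalue $\mu(M)$ of $-\mathcal R(M)$ is nonnegative, then \eqref{eq:Psi} and \eqref{eq:kalman} give
\begin{equation}\label{eq:kappa}
\|\Psi_{A,B}(\omega)\|\le1-\frac{\kappa(M,N)}{1+\omega^2},\qquad
\kappa(M,N)\coloneqq g_1\mu(M)-\rho g_2(\|M\|+\|N\|)^2 .
\end{equation}
The Lyapunov equation yields
\begin{equation}\label{eq:theta}
\mathcal R(\theta\Gamma^{-1})=-\theta(1-\theta)\Gamma^{-2}.
\end{equation}
Therefore $\kappa(\theta\Gamma^{-1},0)>0$ for $\theta=\theta_0/(1+\rho)$, where $\theta_0>0$ is small and independent of $\rho$. This gives \eqref{eq:slack}. By continuity, $\kappa(M,N)>0$ on a neighborhood of $(\theta\Gamma^{-1},0)$ in $\mathbb S^n\times\R^{n\times m}$. Together with a), this identifies the affine hull.

c) The system has error coordinates $(\frac34\Gamma^{-1},-B_s)$. By \eqref{eq:kappa} and \eqref{eq:theta}, it lies in the core for small $\rho$. Its state matrix $A$ satisfies $A\Gamma+\Gamma A^\top=\frac12I_n$, so $-A$ is Hurwitz.

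d) Suppose that $(A_s,B_s)$, and hence $(A_0,B_s)$, is controllable. We claim that
\[
\nu(M,N)\coloneqq\sup_\omega\|(MGB_s+N)\Phi^{1/2}\|
\]
is a norm. If $\nu(M,N)=0$, then the rational function $MGB_s+N$ vanishes near $\omega_0$, and hence identically. It follows that $N=0$ and $MA_0^kB_s=0$ for all $k\ge0$, so $M=0$. Now every element of the core satisfies
\[
\rho(MGB_s+N)\Phi(MGB_s+N)^*\preceq MG+G^*M^\top .
\]
Thus $\rho\,\nu(M,N)^2\le C\nu(M,N)$ with $C$ independent of $\rho$, which is the upper bound. The true system and the element constructed in b) give the lower bound.

Suppose that $(A_s,B_s)$ is not controllable. Let the rows of $V$ be an orthonormal basis of the orthogonal complement of the reachable subspace. Then $VB_s=0$ and $VA_s=VA_0=A_1V$ for a Hurwitz matrix $A_1$. Let $A_1\Gamma_1+\Gamma_1A_1^\top+I=0$, and take $M\coloneqq V^\top\Gamma_1^{-1}V$ and $N\coloneqq0$. Then $\mathcal R(M)=0$ and $MGB_s=0$. By \eqref{eq:kalman}, the system $(A_s+M,B_s)$ lies in every core. For all $K$,
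\[
V(A_s+M+B_sK)=(A_1+\Gamma_1^{-1})V=-\Gamma_1A_1^\top\Gamma_1^{-1}V,
\]
so this system is not stabilizable.
\end{proof}

\begin{remark}
Without probing, the choice $M=\Gamma^{-1}$ gives the reverse-time model of the state process \cite{BDOAnderson1982}. Its state matrix $-\Gamma A_0^\top\Gamma^{-1}$ has only unstable eigenvalues, and by \eqref{eq:kalman} its residual has the same law as $W$. What distinguishes the true noise is its independence of the past state, and a noise class does not express this property.

Discrete time is different. There the resolvent of a Schur stable matrix has mean zero on the unit circle. The mean of the residual spectrum is therefore $I_n$ plus the covariance of $Mx+\sqrt\rho Nr$. If $(x,r)$ has positive definite covariance, the analogue of the core consists of the true system alone.
\end{remark}

\subsection{Rate for the skew-symmetric part}
By Proposition~\ref{prop:geometry}.b), an affine function of $(A,B)$ is constant on the core if and only if it depends only on $M-M^\top$. We measure the uncertainty in these parameters by
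\[
e(\Delta)\coloneqq\sup\{\|M-M^\top\|:(A,B)\in\Cons{\Delta}\},
\]
where $\sup\emptyset\coloneqq0$.

\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{as:stat} holds with $n\ge2$, and let $\delta\in(0,1/2)$. Then there exist $c_1,c_2>0$ such that the following statements hold for all sufficiently large $\tau$:
\begin{enumerate}[label=\textup{\alph*)}]
\item Every admissible class $\Delta$ of risk at most $\delta$ satisfies
\[
\Prob\big(e(\Delta)\ge c_1\tau^{-1/3}\big)\ge1-2\delta .
\]
\item Some admissible class $\Delta$ of risk at most $\delta$, which depends only on $n$, $\tau$, and $\delta$, satisfies
\[
\Prob\big(e(\Delta)\le c_2\tau^{-1/3}\big)\ge1-2\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The positive constants $C_j$ below do not depend on $\tau$ or $\varepsilon$.

a) Take a system satisfying \eqref{eq:slack}, with error coordinates $(M_0,N_0)$. Let $\Omega$ be a real skew-symmetric matrix of norm one. For $\varepsilon\in(0,1]$, let $(A,B)$ have error coordinates $(M_0+\varepsilon\Omega,N_0)$. This perturbation changes $T_{A,B}(\omega)$ by $O(\varepsilon(1+\omega^2)^{-1/2})$, so
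\[
\|\Psi_{A,B}(\omega)\|\le1-\frac\kappa{1+\omega^2}+\frac{C_1\varepsilon}{\sqrt{1+\omega^2}} .
\]
If $\varepsilon\le\kappa/(2C_1)$, then the right-hand side is at most one for $|\omega|\le\kappa/(2C_1\varepsilon)$. Consequently,
\[
\int_\R\|(\Psi_{A,B}-I_n)_+\|_{\mathrm F}^2\,d\omega
\le2nC_1^2\varepsilon^2\int_{\kappa/(2C_1\varepsilon)}^\infty\frac{d\omega}{\omega^2}=C_2\varepsilon^3 .
\]
Choose $\varepsilon\coloneqq(16\pi\delta^2/(C_2\tau))^{1/3}$. By Lemma~\ref{lem:compare}, the system $(A,B)$ is consistent with probability at least $1-2\delta$. Since $\|M-M^\top\|=2\varepsilon$ for this system, a) follows.

b) Let $\tau\ge1$, $J\coloneqq\lceil\tau^{4/3}\rceil$, $\ell\coloneqq\tau/J$, and $\omega\coloneqq3\pi/\ell$. Then $\ell\le\tau^{-1/3}$ and $J^{-1/2}\le4\ell^2$. Define
\[
\Delta\coloneqq\big\{F\in\Delta_\tau^\circ:\Per_{J,\omega}(F)\preceq\big(1+2n(\delta J)^{-1/2}\big)I_n\big\}.
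\]
By Lemma~\ref{lem:periodogram}.a), the new constraint adds at most $\delta/2$ to the risk. Hence $\delta(\Delta)\le\delta$ for large $\tau$.

We compute the first block column of $\Ex\Per_{J,\omega}(Z)$. Its top block is $I_n$ and its bottom block is zero. The first function in \eqref{eq:windows} is $\phi_1(t)=\ell^{-1/2}g(t/\ell)$, where
\[
g(t)=\frac{e^{-2\pi it}-e^{-4\pi it}}{\sqrt2\,i},\qquad
\int_0^1\!\int_0^tg(t)\overline{g(s)}\,ds\,dt=\frac12\Big(\frac1{2\pi i}+\frac1{4\pi i}\Big)=\frac3{8\pi i}.
\]
By stationarity and the It\^o isometry, the middle block is
\[
\Ex[(X\phi_1)(W\phi_1)^*]=\int_0^\ell\!\int_0^t\phi_1(t)\overline{\phi_1(s)}e^{A_0(t-s)}ds\,dt=\frac{3\ell}{8\pi i}I_n+O(\ell^2).
\]

By Lemma~\ref{lem:periodogram}.a), we have $\|\Per_{J,\omega}(Z)-\Ex\Per_{J,\omega}(Z)\|\le C_3\ell^2$ with probability at least $1-\delta$. By Theorem~\ref{thm:core}, for large $\tau$, the set $\Cons{\Delta}$ lies within distance one of $\Core_\rho$ with probability at least $1-\delta$. Suppose that both events occur, and let $(A,B)\in\Cons{\Delta}$. In \eqref{eq:perZ}, the term that is quadratic in $(M,N)$ is nonnegative definite. Dropping it, we obtain
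\[
I_n+\frac{3\ell}{8\pi}\,i(M-M^\top)-C_4\ell^2I_n\preceq\Per_{J,\omega}(W_{A,B})\preceq(1+C_5\ell^2)I_n .
\]
The spectrum of the Hermitian matrix $i(M-M^\top)$ is symmetric about zero. Therefore $\|M-M^\top\|\le C_6\ell\le C_6\tau^{-1/3}$.
\end{proof}

\section{Informativity of long experiments for quadratic stabilization}\label{sec:stab}
Stabilization does not require identification, so a core of positive dimension need not be an obstacle. In this section, we determine when it is one. We then extend the negative result to unstable experiments and compute the threshold in an example.

\subsection{Threshold on the probing power}
We use the notion of informativity from \cite{Waarde2022,Wakaiki2025}.

\begin{definition}
A set $\mathcal S\subseteq\Sigma_{n,m}$ is \emph{quadratically stabilizable} if there exist $P\succ0$ and $K\in\R^{m\times n}$ such that
\[
(A+BK)P+P(A+BK)^\top\prec0\quad\text{for all }(A,B)\in\mathcal S .
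\]
The data are \emph{informative for quadratic stabilization under $\Delta$} if $\Cons{\Delta}$ is quadratically stabilizable. We denote this event by $\mathcal I(\Delta)$.
\end{definition}

\begin{theorem}\label{thm:threshold}
Fix $A_s$, $B_s$, $K_0$, and $\Phi$ as in Assumption~\ref{as:stat}. There exists $\rho_*\in(0,\infty]$, finite if and only if $(A_s,B_s)$ is controllable, such that the following statements are equivalent for the experiment with probing power $\rho>0$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\rho>\rho_*$.
\item The core $\Core_\rho$ is quadratically stabilizable.
\item There exist admissible classes $\Delta_\tau$ such that $\delta(\Delta_\tau)\to0$ and $\Prob(\mathcal I(\Delta_\tau))\to1$ as $\tau\to\infty$.
\end{enumerate}
Furthermore, if these statements hold, then \textup{(iii)} holds with $\Delta_\tau=\Delta_\tau^\circ$. If they fail, then
\begin{equation}\label{eq:nogo}
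\Prob(\mathcal I(\Delta))\le(d+1)\,\delta(\Delta)
\end{equation}
for every $\tau>0$ and every admissible class $\Delta$, where $d=n(n+1)/2+nm$.
\end{theorem}

For $\rho\le\rho_*$, the probability of obtaining a certificate is thus at most a fixed multiple of the probability that the noise bound is false. For small $\rho$, the failure is not caused by the common Lyapunov function. Indeed, by Proposition~\ref{prop:geometry}.c), a system with $B=0$ and only unstable modes is then consistent with probability at least $1-\delta(\Delta)$, and no controller of any kind stabilizes it.

To pass from single systems to the whole core, we use a convexity lemma.

\begin{lemma}\label{lem:finite}
Let $\mathcal S\subseteq\Sigma_{n,m}$ be compact. If $\mathcal S$ is quadratically stabilizable, then so is an open neighborhood of $\mathcal S$. Otherwise, some subset of $\mathcal S$ with at most $d+1$ elements is not quadratically stabilizable.
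\end{lemma}
\begin{proof}
The first assertion holds because the Lyapunov inequality is strict. For the second, substitute $L=KP$. The set $\mathcal S$ is quadratically stabilizable if and only if the linear functionals
\[
(P,L)\mapsto v^\top Pv,\qquad(P,L)\mapsto-v^\top(AP+BL)v,
\]
where $\|v\|=1$ and $(A,B)\in\mathcal S$, are all positive at some point of the $d$-dimensional space $\mathbb S^n\times\R^{m\times n}$. These functionals form a compact set. If there is no such point, then the separation theorem shows that zero lies in their convex hull. By Carath\'eodory's theorem, zero is a convex combination of at most $d+1$ of them. The systems appearing in this combination form the required subset.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
First, we construct $\rho_*$. If (ii) holds for some $\rho$, then it holds for all larger values, because the cores decrease. It also holds for some smaller value. Indeed, by Lemma~\ref{lem:finite}, an open neighborhood of $\Core_\rho$ is quadratically stabilizable. By Proposition~\ref{prop:geometry}.a) and compactness, this neighborhood contains $\Core_{\rho'}$ for some $\rho'<\rho$. Hence (ii) holds exactly on an interval $(\rho_*,\infty)$, which may be empty.

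Proposition~\ref{prop:geometry}.c) gives $\rho_*>0$. If $(A_s,B_s)$ is not controllable, then $\rho_*=\infty$ by Proposition~\ref{prop:geometry}.d). If it is controllable, then the cores shrink to $(A_s,B_s)$ as $\rho\to\infty$. This system has a quadratically stabilizable neighborhood, so $\rho_*<\infty$.

Next, suppose that (ii) holds. By Theorem~\ref{thm:core}, with probability tending to one, $\Cons{\Delta_\tau^\circ}$ lies in the neighborhood of $\Core_\rho$ given by Lemma~\ref{lem:finite}. This proves (iii) with $\Delta_\tau=\Delta^\circ_\tau$.

Finally, suppose that (ii) fails. Lemma~\ref{lem:finite} provides a nonrandom set of at most $d+1$ systems in $\Core_\rho$ that is not quadratically stabilizable. On the event $\mathcal I(\Delta)$, at least one of these systems is inconsistent with the data. By Theorem~\ref{thm:core}, each is inconsistent with probability at most $\delta(\Delta)$. This proves \eqref{eq:nogo}, which excludes (iii).
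\end{proof}

\begin{remark}\label{rem:scope}
The theorem restricts noise classes and does not restrict statistical inference in general. It does not apply to classes that depend on the realized signals, such as the cross-covariance bounds in \cite{Steentjes2022}, or to instrumental variable estimators such as the one in \cite{Ruzayqat2026}. Nor does it cover probing signals with spectral lines. On the positive side, \eqref{eq:perZ} describes $\Cons{\Delta_\tau^\circ}$ by finitely many quadratic matrix inequalities, but we do not claim a lossless LMI test for this intersection.
\end{remark}

\subsection{Unstable experiments}
A single stable mode is enough for the negative result. In particular, it applies to open-loop experiments on systems with both stable and unstable modes.

\begin{corollary}
Let $u=K_0x+\sqrt\rho\,r$ with $r$ as in Assumption~\ref{as:stat}.b), where $A_0=A_s+B_sK_0$ need not be Hurwitz. Suppose that $VA_0=A_1V$, where $V$ has orthonormal rows and $A_1$ is Hurwitz, and that $y=Vx$ is the stationary solution of
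\[
dy=(A_1y+\sqrt\rho\,VB_sr)\,dt+V\,d\beta .
\]
Let $\rho_1>0$ be the threshold of Theorem~\ref{thm:threshold} for $(A_1,VB_s)$ with zero feedback gain. If $\rho\le\rho_1$, then \eqref{eq:nogo} holds for every $\tau>0$ and every admissible class $\Delta$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:finite}, the core of the reduced experiment contains a set of at most $d+1$ systems that is not quadratically stabilizable. Let $(A_1+M,VB_s+N)$ be one of them, with residual density $\Psi$. Define its lift $(A,B)\in\Sigma_{n,m}$ by
\[
B=B_s+V^\top N,\qquad A+BK_0=A_0+V^\top MV .
\]
Then
\[
W_{A,B}=(I_n-V^\top V)W+V^\top(VW-MVX-\sqrt\rho NR).
\]
The two terms are independent, so the residual has density $I_n-V^\top V+V^\top\Psi V\preceq I_n$. By Lemma~\ref{lem:compare}, each lift is inconsistent with probability at most $\delta(\Delta)$. For all $P$ and $K$,
\[
V(A+BK)PV^\top=(A_1+M)VPV^\top+(VB_s+N)(K-K_0)PV^\top .
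\]
Hence quadratic stabilizability of the lifts would imply that of the reduced systems. The union bound gives \eqref{eq:nogo}.
\end{proof}

\subsection{Example}
For diagonal systems with identical probing spectra, the threshold is explicit.

\begin{proposition}
In Assumption~\ref{as:stat}, let $m=n$, $A_0=-\diag(a_1,\dots,a_n)$, $B_s=\diag(b_1,\dots,b_n)$, and $\Phi=\varphi I_n$, where $a_k>0$ and $b_k\ne0$. Then
\begin{equation}\label{eq:explicit}
\rho_*=\frac{\max_ka_k^2/b_k^2}{\sup_\omega\omega^2\varphi(\omega)} .
\end{equation}
\end{proposition}
\begin{proof}
The state has the spectral density
\[
S_x=\diag(s_1,\dots,s_n),\qquad s_k(\omega)=\frac{1+\rho b_k^2\varphi(\omega)}{\omega^2+a_k^2}.
\]
Suppose that $\rho$ is at most the right-hand side of \eqref{eq:explicit}, and let $k$ attain the maximum. Then $\omega^2s_k(\omega)\le1$ for all $\omega$. Replace the $k$-th rows of $A_s$ and $B_s$ by zero. The resulting system is not stabilizable. Its residual density is diagonal, with $k$-th entry $\omega^2s_k(\omega)$ and all other entries equal to one. It therefore belongs to the core, and $\rho\le\rho_*$.

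Suppose that $\rho$ is larger than the right-hand side. Then there exist $\omega\ne0$ and $\theta\in(0,1)$ with $\theta^2\omega^2S_x(\omega)\succeq I_n$. We evaluate all densities at this frequency. Let $S$ be the joint density of $(x,u)$, let $S_{ux}$ be its lower left block, and put $H\coloneqq S_{ux}S_x^{-1}$. For $(A,B)\in\Core_\rho$, a Schur complement gives
\begin{align*}
I_n\succeq\Psi_{A,B}&=\begin{bmatrix}i\omega I_n-A&-B\end{bmatrix}S\begin{bmatrix}i\omega I_n-A&-B\end{bmatrix}^*\\
&\succeq(i\omega I_n-A-BH)S_x(i\omega I_n-A-BH)^* .
\end{align*}
Let $L$ be the entrywise imaginary part of $H/\omega$. Since $S_x$ is real, taking real parts yields $\omega^2(I_n-BL)S_x(I_n-BL)^\top\preceq I_n$. Hence $\|I_n-BL\|\le\theta$, and
\[
BL+(BL)^\top\succeq2(1-\theta)I_n .
\]
Because the core is bounded, $P=I_n$ and $K=-\gamma L$ quadratically stabilize it for large $\gamma$. Thus $\rho>\rho_*$.
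\end{proof}

For instance, consider the scalar system $dx=(-ax+bu)dt+d\beta$ with $a>0$ and $b\neq0$. Let $u=\sqrt\rho\,r$, where $r$ is an Ornstein--Uhlenbeck process with $\varphi(\omega)=1/(1+\omega^2)$. Then $\rho_*=a^2/b^2$. For $\rho\le a^2/b^2$, the system $(0,0)$ is at least as likely to be consistent as the true one, at every horizon and for every admissible class. The threshold grows with $a$, so a more stable system needs stronger probing before its stabilizability can be certified.

\section{Conclusion}\label{sec:conclusion}
We studied the synthesis-operator approach for long experiments under white noise. The operator-norm bound loses informativity when a component of the state stays bounded in mean square. For the stationary experiments of Assumption~\ref{as:stat}, the best symmetric convex noise classes reduce the consistent set to the core and no further. This led to the optimal rate $\tau^{-1/3}$ for the identifiable parameters and to a sharp threshold on the probing power for quadratic stabilization. Efficient computation of the threshold for general systems remains open, as does the corresponding theory for input-output data.

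\appendix
\section{Riccati description of the core}
When the probing signal is filtered white noise, the frequency variable can be eliminated from the definition of the core. Suppose that $\Phi=G_rG_r^*$, where $G_r(\omega)=C_r(i\omega I-A_r)^{-1}B_r$ has real coefficient matrices, $A_r$ is Hurwitz, and $(A_r,B_r)$ is controllable. Put
\[
\mathcal A\coloneqq\begin{bmatrix}A_0&\sqrt\rho\,B_sC_r\\0&A_r\end{bmatrix},\qquad
\mathcal B\coloneqq\begin{bmatrix}I_n&0\\0&B_r\end{bmatrix}.
\]

\begin{proposition}
Suppose that Assumption~\ref{as:stat} holds with this $\Phi$. Then $(A,B)\in\Core_\rho$ if and only if $C\coloneqq\begin{bmatrix}M&\sqrt\rho\,NC_r\end{bmatrix}$ consists of the first $n$ rows of a real symmetric matrix $\Pi$ satisfying
\begin{equation}\label{eq:riccati}
\mathcal A^\top\Pi+\Pi\mathcal A+\Pi\mathcal B\mathcal B^\top\Pi\preceq0 .
\end{equation}
\end{proposition}
\begin{proof}
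Let $E\coloneqq\begin{bmatrix}I_n&0\end{bmatrix}$ and $T(\omega)\coloneqq E-C(i\omega I-\mathcal A)^{-1}\mathcal B$. Then $\Psi_{A,B}=TT^*$. The matrix $\mathcal A$ is Hurwitz, and $(\mathcal A,\mathcal B)$ is controllable by the Hautus test. The Kalman--Yakubovich--Popov lemma \cite[Theorem~1]{Rantzer1996} therefore states that $\|T(\omega)\|\le1$ for all $\omega$ if and only if there is a real symmetric $\Pi$ with
\[
\|Ew-C\xi\|^2-\|w\|^2+2\xi^\top\Pi(\mathcal A\xi+\mathcal Bw)\le0
\]
for all real vectors $\xi$ and $w$. Substituting $w=\mathcal B^\top\Pi\xi+z$, we rewrite this inequality as
\[
\|Ez+(E\mathcal B^\top\Pi-C)\xi\|^2-\|z\|^2+\xi^\top(\mathcal A^\top\Pi+\Pi\mathcal A+\Pi\mathcal B\mathcal B^\top\Pi)\xi\le0 .
\]
For $z=E^\top v$, the left-hand side is affine in $v\in\R^n$. It is bounded above for every $\xi$ only if $C=E\mathcal B^\top\Pi$, and then $z=0$ gives \eqref{eq:riccati}. Conversely, these two conditions imply the inequality, since $\|Ez\|\le\|z\|$. Finally, $E\mathcal B^\top\Pi$ consists of the first $n$ rows of $\Pi$.
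\end{proof}

By a Schur complement, \eqref{eq:riccati} is an LMI in $\Pi$. For a given true system, membership in the core and the range of any affine function over the core can therefore be computed by semidefinite programming.

\begin{thebibliography}{99}
\bibitem{BDOAnderson1982} B.~D.~O. Anderson, Reverse-time diffusion equation models, \emph{Stochastic Process. Appl.} 12 (1982), 313--326.
\bibitem{TWAnderson1955} T.~W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
\bibitem{Bisoffi2021} A. Bisoffi, C. De Persis, and P. Tesi, Trade-offs in learning controllers from noisy data, \emph{Systems Control Lett.} 154 (2021), 104985.
\bibitem{Bogachev1998} V.~I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{Bosso2025} A. Bosso et al., Data-driven stabilization of continuous-time LTI systems from noisy input-output data, arXiv:2511.11417, 2025.
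\bibitem{Brandle2026} F. Br\"andle, N. Chatzikiriakos, A. Iannelli, and F. Allg\"ower, Beyond bounded noise: Stochastic set-membership estimation for nonlinear systems, arXiv:2604.00561, 2026.
\bibitem{Eshwar2026} Eshwar R.~A. and G.~V. Honnavar, Weak-form recovery of stochastic generators, arXiv:2603.20904, 2026.
\bibitem{Kalman1964} R.~E. Kalman, When is a linear control system optimal?, \emph{J. Basic Eng.} 86 (1964), 51--60.
\bibitem{Paganini1996} F. Paganini, A set-based approach for white noise modeling, \emph{IEEE Trans. Automat. Control} 41 (1996), 1453--1465.
\bibitem{Peregudin2026} A. Peregudin and N.~T. Dinh, Exact noise limits for bounded scalar stabilization experiments, arXiv:2609.39895, 2026.
\bibitem{Rantzer1996} A. Rantzer, On the Kalman--Yakubovich--Popov lemma, \emph{Systems Control Lett.} 28 (1996), 7--10.
\bibitem{Ruzayqat2026} H. Ruzayqat, D.~M. Bortz, and V. Duki\'c, WAIVE-SDE: Weak-form asymptotically-unbiased instrumental-variable estimation for SDEs, arXiv:2611.23951, 2026.
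\bibitem{Soderstrom1997} T. S\"oderstr\"om, H. Fan, B. Carlsson, and S. Bigi, Least squares parameter estimation of continuous-time ARX models from discrete-time data, \emph{IEEE Trans. Automat. Control} 42 (1997), 659--673.
\bibitem{Steentjes2022} T.~R.~V. Steentjes, M. Lazar, and P.~M.~J. Van den Hof, Informativity conditions for data-driven control based on input-state data and polyhedral cross-covariance noise bounds, arXiv:2202.09266, 2022.
\bibitem{Waarde2022} H.~J. van Waarde, M.~K. Camlibel, and M. Mesbahi, From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma, \emph{IEEE Trans. Automat. Control} 67 (2022), 162--175.
\bibitem{Waarde2020} H.~J. van Waarde, J. Eising, H.~L. Trentelman, and M.~K. Camlibel, Data informativity: A new perspective on data-driven analysis and control, \emph{IEEE Trans. Automat. Control} 65 (2020), 4753--4768.
\bibitem{Wakaiki2025} M. Wakaiki, Data-driven control of continuous-time systems: A synthesis-operator approach, arXiv:2511.21041, 2025.
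\bibitem{Wakaiki2026a} M. Wakaiki, Data-driven stabilization of continuous-time systems with noisy input-output data, arXiv:2602.02992, 2026.
\bibitem{Wakaiki2026b} M. Wakaiki, Operator-based data embedding for data-driven control of continuous-time systems from noisy data, arXiv:2608.17518, 2026.
\bibitem{Welch1967} P.~D. Welch, The use of fast Fourier transform for the estimation of power spectra: A method based on time averaging over short, modified periodograms, \emph{IEEE Trans. Audio Electroacoust.} 15 (1967), 70--73.
\end{thebibliography}

\end{document}
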